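# One-Peer Exponential Graph is Efficient for Decentralized Momentum SGD: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Yuan, Chen, Hu, Pan and Yin proved that decentralized momentum SGD over the one-peer exponential graph obeys the same convergence bound as over the denser static exponential graph. Their proof estimates the error caused by momentum and the error caused by partial averaging separately, and follows the second error period by period.

This paper gives a short, self-contained proof of their theorem. We compare every node directly with one sequence that takes plain averaged gradient steps. The difference is an explicit linear combination of past gradients, and the triangle inequality bounds both errors at once. The theorem then follows from two inequalities between two numbers. The argument needs no additional assumption and gives a sharper bound: for homogeneous data, the transient iteration complexity falls from $O(n^3\log_2^2 n)$ to $O(n^3)$. A short supplement removes the requirement that the number of nodes $n$ be a power of 2.

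## 1 Introduction

In decentralized training, each node averages its model with a few neighbors after every gradient step. The **one-peer exponential graph** [2] makes this step very cheap: each node hears from a single neighbor, whose distance cycles through $1,2,4,\dots$. Ying et al. [1, Theorem 1] showed that decentralized momentum SGD (DmSGD) over this graph still reaches linear speedup after $n^3\,\mathrm{polylog}(n)$ **transient iterations**.

Their proof makes two comparisons. The nodes are compared with their average, and the average is compared with an auxiliary sequence that cancels the momentum. Each comparison requires its own expansion of the momentum and its own estimate of a double sum over time.

One comparison is enough. A gradient computed $s$ iterations ago has been mixed $s$ times, and a fraction $1-\beta^{s-1}$ of its eventual effect has been applied, where $\beta$ is the momentum parameter. We compare the nodes with the sequence in which every gradient is averaged and applied in full immediately. The coefficients of the difference are explicit and summable in $s$. We measure it in a root-mean-square norm over time, which a delay cannot increase, so it remains only to add up the coefficients.

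**Table 1.** Comparison of the two proofs. Here $\tau=\log_2 n$.

| | Ying et al. [1] | This paper |
|---|---|---|
| Exact averaging | Commutativity and induction on binary labels | Expansion of one product |
| Descent | Includes a separate estimate of the momentum | Plain SGD inequality, with no momentum term |
| Consensus | Expansion back to a period boundary, then a double-sum estimate | One identity and the triangle inequality, which also cover the momentum |
| First $\tau$ iterations | Left in the bound, or removed by a warm-up | No separate case |
| Transient iterations, homogeneous data | $O(n^3\tau^2)$ | $O(n^3)$ |

Our contributions are the following.

- We prove [1, Theorem 1] from its assumptions alone, including the exact-averaging property. The proof covers arbitrary initial points, every $\beta\in[0,1)$, and every learning rate admitted in [1].
- The same proof removes the factor $\log_2 n$ from the noise term of the rate.
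- By changing only the lemma on the graph, we extend the theorem to every $n\ge2$.

## 2 Decentralized Momentum SGD and Related Works

**Problem.** A network of $n\ge2$ nodes minimizes $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E\,F(x;\xi_i)$ and $\xi_i$ is a sample of the data at node $i$. As in [1], $f^\star=\inf f$ is finite.

**Network topology and weights.** Let $\tau=\lceil\log_2 n\rceil$. Let $S$ be the $n\times n$ cyclic shift matrix, so $S_{ij}=1$ if $j-i\equiv1\pmod n$ and $S_{ij}=0$ otherwise. The one-peer exponential graph has the doubly stochastic weight matrices

$$W^{(k)}=\tfrac12\big(I+S^{2^{k\bmod\tau}}\big),\qquad k\ge0.\tag{1}$$

**DmSGD.** Node $i$ holds a model $x_i^{(k)}$ and a momentum $m_i^{(k)}$, and computes $g_i^{(k)}=\nabla F(x_i^{(k)};\xi_i^{(k)})$. A bold letter denotes the $n\times d$ matrix with these local vectors as rows, and a bar denotes the average of the rows. The algorithm of [1], which goes back to [3], is

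$$\mathbf m^{(k+1)}=W^{(k)}\big(\beta\mathbf m^{(k)}+\mathbf g^{(k)}\big),\qquad \mathbf x^{(k+1)}=W^{(k)}\big(\mathbf x^{(k)}-\gamma\mathbf m^{(k)}\big).\tag{2}$$

Here $\gamma>0$, $\beta\in[0,1)$, $\mathbf m^{(0)}=0$, and $\mathbf x^{(0)}$ is any fixed matrix.

**Assumptions.** We use those of [1]. Their fourth assumption, double stochasticity, already holds for (1).

**A.1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**A.2** (Gradient noise). The samples $\xi_i^{(k)}$ are mutually independent. For all $i$ and $x$, the vector $\nabla F(x;\xi_i)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma^2$.

**A.3** (Data heterogeneity). For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$. The data are called homogeneous when $b=0$.

**Transient iterations.** These are the iterations needed before the term of order $1/\sqrt{nT}$ dominates a convergence bound. They are counted as a function of $n$, with $\sigma>0$ and the other parameters fixed.

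**Convergence.** Theorem 1 of [1] states that, for $n=2^\tau$ and $\gamma=\sqrt{n(1-\beta)^3/T}$,

$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(\bar x^{(k)})\|^2=O\!\left(\frac{\sigma^2}{\sqrt{(1-\beta)nT}}+\frac{n(1-\beta)\sigma^2\tau}{T}+\frac{n(1-\beta)b^2\tau^2}{T}\right).\tag{3}$$

It also states that the transient iteration complexity is $O(n^3\tau^2)$ for homogeneous data and $O(n^3\tau^4)$ in general.

Two conventions from [1, Appendix D.4] belong to this statement. First, $O(\cdot)$ hides $L$, and the contribution of the initial point is absorbed into the first term. Second, $T$ must be large enough that

$$\gamma\le\min\left\{\frac{(1-\beta)^2}{2(1+\beta)L},\ \frac{1-\beta}{6L\tau}\right\}.\tag{4}$$

Nguyen et al. [4] pointed out that (4) is used in the proof but absent from the final rate. Our statement makes both conventions explicit.

### 2.1 Related Works

**Earlier proofs.** The closest work is [1], which adapts the analysis of Yu, Jin and Yang [3]. It is the only proof of (3) with momentum that we know. For $\beta=0$, the general theory of Koloskova et al. [5] also applies once exact averaging is known, as noted in [4, 6]. Nguyen et al. [4] shortened the proof of exact averaging by applying $\prod_{j<\tau}(1+t^{2^j})=\sum_{j<2^\tau}t^j$ to Fourier eigenvalues. We apply the same identity directly to $S$. Alghunaim [8] avoids period boundaries in another way, through a time-varying Lyapunov norm, for gradient tracking with convex costs.

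**Sources of the techniques.** The tools used here are known individually.

- Comparison with a virtual SGD sequence is the perturbed-iterate method [9, 10]. Our sequence is a form of the usual auxiliary sequence for momentum [1, 3, 11].
- Expanding the iterates in products of weight matrices goes back at least to [12], and is done with momentum in [1, 3].
- Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in decentralized optimization by Nedić, Olshevsky and Shi [13].

Our contribution is to combine these tools so that momentum and disagreement form one error with one estimate.

**Averaging of noise.** Vogels, Hendrikx and Jaggi [14] studied how gossip reduces independent noise beyond what the spectral gap predicts. Takezawa, Koloskova and Stich [15] used this effect to improve the rate of decentralized SGD for static symmetric weights without momentum. They report $O(n^3)$ transient iterations on the hypercube. Our inequality (11) is the same idea.

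**Other network sizes.** The works [6, 7] handle general $n$ by changing the graph or the algorithm. Corollary 1 below keeps both unchanged.

## 3 One-Peer Exponential Graph Doubles Its Reach at Each Step

Let $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. For $0\le s\le k$, define

$$P_{k,s}=W^{(k-1)}\cdots W^{(k-s)},\qquad V_{k,s}=P_{k,s}-J,$$

with $P_{k,0}=I$.

For $\mathbf y\in\mathbb R^{n\times d}$ we use the normalized norm $\|\mathbf y\|^2=\frac1n\sum_i\|y_i\|^2$. We identify a vector of $\mathbb R^d$ with the matrix that repeats it in every row. This preserves its norm and gives $J\mathbf y=\bar y$. For $n\times n$ matrices, $\|\cdot\|_F$ is the usual Frobenius norm.

**Lemma 1 (Averaging).** *Let $n=2^\tau$. If $s\ge\tau$, then $V_{k,s}=0$. For every $s$ and $\mathbf y$,*

$$\|V_{k,s}\mathbf y\|\le\|\mathbf y-\bar y\|,\qquad \|V_{k,s}\|_F^2\le n2^{-s}.\tag{5}$$

(The proof is in Appendix A.)

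**Remark 1.** The first assertion is the periodic exact averaging of [1]. The Frobenius bound records that, after $s\le\tau$ steps, each node holds a uniform average of $2^s$ values. This is what removes $\tau$ from the noise term.

## 4 DmSGD with One-Peer Exponential Graphs

Define the effective learning rate and the initial errors by

$$\eta=\frac{\gamma}{1-\beta},\qquad \delta=\|\mathbf x^{(0)}-\bar x^{(0)}\|,\qquad \Delta=f(\bar x^{(0)})-f^\star+L\delta^2.$$

**Theorem 1.** *Let $n=2^\tau$, assume A.1–A.3, and suppose that*

$$L\eta\le\min\left\{\frac{1-\beta}{2},\ \frac1{6\tau}\right\}.\tag{6}$$

*Then, for every $T\ge1$, the iterates (2) satisfy*

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le208\left(\frac{\Delta}{\eta(T+1)}+\frac{L\eta\sigma^2}{n}+L^2\eta^2(\sigma^2+\tau^2b^2)\right).\tag{7}$$

*In particular, let $\gamma=\sqrt{n(1-\beta)^3/T}$. Then (6) reads $T\ge nL^2\max\{4/(1-\beta),\,36(1-\beta)\tau^2\}$, and*

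$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le416\left(\frac{\Delta+(1-\beta)L\sigma^2}{\sqrt{(1-\beta)nT}}+\frac{L^2n(1-\beta)(\sigma^2+\tau^2b^2)}{T}\right).\tag{8}$$

*The transient iteration complexity is $O(n^3)$ for homogeneous data and $O(n^3\log_2^4n)$ in general.*

(The proof is in Appendix B.)

**Remark 2.** Theorem 1 contains [1, Theorem 1]. Condition (4) implies (6), and (8) implies (3) term by term, including the dependence on $\beta$. The second term of (3) loses its factor $\tau$. The leading noise term gains a factor $1-\beta$, in agreement with the single-node analysis of [16]. We have not optimized the numerical constants, which are larger than those in the appendix of [1].

**Remark 3.** The two conventions of Section 2 cannot be dropped. Take $f_i(x)=x^2/2$, exact gradients and $x_i^{(0)}=1$. The assumptions hold with $\sigma=b=0$, while $\bar x^{(1)}=1$, so the bound needs a term for the initial point. They also hold with $\sigma=b=1$, and

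$$\bar x^{(4)}=1-(3+2\beta+\beta^2)\gamma+\gamma^2.$$

For $T=4$ and the prescribed $\gamma$, the left side of (3) has order $n^2$, while the right side is $O(n\tau^2)$. A bound uniform in $n$ therefore needs a restriction on $T$.

**Arbitrary network size.** The graph enters the proof only through Lemma 1. A slightly weaker form of that lemma holds for every $n$, which gives the following extension.

**Corollary 1.** *Let $n\ge2$ be arbitrary and assume A.1–A.3. If $L\eta\le\min\{(1-\beta)/2,\,1/(12\tau)\}$, then (7) holds with $\sigma^2+\tau^2b^2$ replaced by $3\sigma^2+4\tau^2b^2$. So does (8) for the prescribed $\gamma$. The transient iteration complexities are those of Theorem 1.*

(The proof is in Appendix C.)

## 5 Conclusion and Future Works

The rate of DmSGD over one-peer exponential graphs follows from the descent inequality for plain SGD and one estimate of the distance from the nodes to an SGD sequence. This route also removes a logarithm from the noise term and extends to all network sizes. It relies on the model and the momentum being mixed by the same matrix. Variants that keep the momentum local are a natural next case.

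## Appendix A. One-Peer Exponential Graph

**Proof of Lemma 1.** For $s\le\tau$, the factors of $P_{k,s}$ use $s$ different exponents among $1,2,\dots,2^{\tau-1}$. Expanding the product gives

$$P_{k,s}=2^{-s}\sum_{j\in B}S^j,\tag{9}$$

where $B$ is the set of subset sums of these exponents. By uniqueness of binary expansions, these sums are $2^s$ distinct integers in $[0,2^\tau)$.

Since $n=2^\tau$, each row of $P_{k,s}$ has $2^s$ entries equal to $2^{-s}$ and all others zero. Thus $\|P_{k,s}\|_F^2=n2^{-s}$ and $P_{k,\tau}=J$. Since $W^{(t)}J=J$, longer products also equal $J$.

Finally, $V_{k,s}=P_{k,s}(I-J)$. The first factor is an average of permutation matrices, so it is nonexpansive, and the second is an orthogonal projection. This gives both bounds in (5). ∎

## Appendix B. Proof of Theorem 1

### B.1 Notations and preliminaries

**Gradients.** Write $\mathbf g^{(k)}=\mathbf h^{(k)}+\boldsymbol\varepsilon^{(k)}$, where $h_i^{(k)}=\nabla f_i(x_i^{(k)})$. For every $v\in\mathbb R^d$,

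$$\|\bar h^{(k)}-\nabla f(v)\|\le L\|\mathbf x^{(k)}-v\|,\qquad \|\mathbf h^{(k)}-\bar h^{(k)}\|\le b+L\|\mathbf x^{(k)}-v\|.\tag{10}$$

Indeed, by A.1, $\mathbf h^{(k)}$ is within $L\|\mathbf x^{(k)}-v\|$ of the matrix with rows $\nabla f_i(v)$. Apply the orthogonal projections $J$ and $I-J$, and use A.3 for the latter.

**Noise.** Given the samples drawn before iteration $k$, the vectors $\varepsilon_i^{(k)}$ are independent, with mean zero and second moment at most $\sigma^2$. Hence $\mathbb E\langle\varepsilon_i^{(k)},\varepsilon_j^{(t)}\rangle=0$ whenever $(i,k)\ne(j,t)$. For deterministic $n\times n$ matrices $M_t$, expanding the square gives

$$\mathbb E\Big\|\sum_tM_t\boldsymbol\varepsilon^{(t)}\Big\|^2=\frac1n\sum_{t,i,j}(M_t)_{ij}^2\,\mathbb E\|\varepsilon_j^{(t)}\|^2\le\frac{\sigma^2}{n}\sum_t\|M_t\|_F^2.\tag{11}$$

**A norm on sequences.** For a random sequence $\mathbf u=(\mathbf u^{(k)})_{k\ge0}$, put

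$$\|\mathbf u\|_T=\Big(\frac1{T+1}\sum_{k=0}^T\mathbb E\|\mathbf u^{(k)}\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. Delaying a sequence, with zeros inserted at the start, does not increase it.

**Main idea.** Define the comparison sequence in $\mathbb R^d$ by

$$z^{(0)}=\bar x^{(0)},\qquad z^{(k+1)}=z^{(k)}-\eta\,\bar g^{(k)}.\tag{12}$$

We bound each of the two numbers

$$G=\|\bar h\|_T,\qquad D=L\|\mathbf x-z\|_T$$

in terms of the other. Both are finite, since A.1 and A.2 show by induction that all iterates and gradients have finite second moments.

### B.2 Descent lemma

**Lemma 2.** *Under A.1 and A.2,*

$$\Big(1-\frac{L\eta}2\Big)G^2\le A+GD,\qquad\text{where}\quad A=\frac{f(\bar x^{(0)})-f^\star}{\eta(T+1)}+\frac{L\eta\sigma^2}{2n}.\tag{13}$$

**Proof.** Given the earlier samples, $\bar g^{(k)}$ has mean $\bar h^{(k)}$ and variance at most $\sigma^2/n$. Since $f$ is $L$-smooth,

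$$\mathbb Ef(z^{(k+1)})\le\mathbb Ef(z^{(k)})-\eta\,\mathbb E\langle\nabla f(z^{(k)}),\bar h^{(k)}\rangle+\frac{L\eta^2}2\Big(\mathbb E\|\bar h^{(k)}\|^2+\frac{\sigma^2}n\Big).$$

By (10), the inner product is at least $\|\bar h^{(k)}\|^2-L\|\mathbf x^{(k)}-z^{(k)}\|\,\|\bar h^{(k)}\|$. Sum over $k=0,\dots,T$, use $f\ge f^\star$, and divide by $\eta(T+1)$. By Cauchy–Schwarz, the product terms contribute at most $GD$. ∎

### B.3 Deviation lemma

**Lemma 3.** *Under A.1–A.3, with $n=2^\tau$,*

$$D\le\frac{L\eta}{1-\beta}\,G+L\eta\tau D+R,\tag{14}$$

*where*

$$R=L\delta\sqrt{\frac{\tau}{T+1}}+L\eta\tau b+L\eta\sigma\sqrt{1+\frac1{n(1-\beta)}}.$$

**Proof.** Let $\mathbf y^{(k)}=\mathbf x^{(k)}-\eta\mathbf m^{(k)}$. Since $\gamma+\eta\beta=\eta$, recursion (2) gives $\mathbf y^{(k+1)}=W^{(k)}(\mathbf y^{(k)}-\eta\mathbf g^{(k)})$. Unrolling the recursions for $\mathbf y$, $\mathbf m$ and $z$, with $0^0=1$, we get

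$$\begin{aligned}
\mathbf y^{(k)}&=P_{k,k}\mathbf x^{(0)}-\eta\sum_{s=1}^kP_{k,s}\mathbf g^{(k-s)},\\
\mathbf m^{(k)}&=\sum_{s=1}^k\beta^{s-1}P_{k,s}\mathbf g^{(k-s)},\\
z^{(k)}&=J\mathbf x^{(0)}-\eta\sum_{s=1}^kJ\mathbf g^{(k-s)}.
\end{aligned}$$

Since $\mathbf x=\mathbf y+\eta\mathbf m$ and $P_{k,s}=J+V_{k,s}$,

$$\boxed{\ \mathbf x^{(k)}-z^{(k)}=V_{k,k}\mathbf x^{(0)}+\eta\sum_{s=1}^kK_{k,s}\mathbf g^{(k-s)},\qquad K_{k,s}=\beta^{s-1}J-(1-\beta^{s-1})V_{k,s}.\ }\tag{15}$$

Substitute $\mathbf g=\mathbf h+\boldsymbol\varepsilon$. We bound the three resulting sequences in $\|\cdot\|_T$, using Lemma 1 each time.

*Initial point.* The term $V_{k,k}\mathbf x^{(0)}$ has norm at most $\delta$ and vanishes for $k\ge\tau$. It contributes at most $\delta\sqrt{\tau/(T+1)}$.

*Gradients.* By (10) with $v=z^{(k-s)}$,

$$\|K_{k,s}\mathbf h^{(k-s)}\|\le\beta^{s-1}\|\bar h^{(k-s)}\|+1_{\{s<\tau\}}\big(b+L\|\mathbf x^{(k-s)}-z^{(k-s)}\|\big).$$

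Fix $s$ and regard $K_{k,s}\mathbf h^{(k-s)}$ as a sequence in $k$, equal to zero for $k<s$. Since delays do not increase $\|\cdot\|_T$, its norm is at most $\beta^{s-1}G+1_{\{s<\tau\}}(b+D)$. Summing over $s$, the gradients contribute at most

$$\eta\Big(\frac G{1-\beta}+\tau(b+D)\Big).$$

*Noise.* We have $\|J\|_F=1$ and $JV_{k,s}=0$. The two parts of $K_{k,s}$ are therefore orthogonal, and $\|K_{k,s}\|_F^2\le\beta^{2(s-1)}+n2^{-s}$. By (11), for every $k$,

$$\mathbb E\Big\|\sum_{s=1}^kK_{k,s}\boldsymbol\varepsilon^{(k-s)}\Big\|^2\le\frac{\sigma^2}n\Big(\frac1{1-\beta}+n\Big).$$

The noise contributes at most $\eta$ times the square root of the right side.

Adding the three contributions and multiplying by $L$ proves (14). ∎

### B.4 Proof of the convergence theorem

Under (6), Lemma 3 gives $D\le\frac12G+\frac16D+R$, that is,

$$D\le\tfrac35G+\tfrac65R.$$

Insert this in Lemma 2 and use $L\eta\le\frac16$:

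$$\big(\tfrac{11}{12}-\tfrac35\big)G^2\le A+\tfrac65RG.$$

Hence $G^2\le4A+4RG$, and so $G\le2\sqrt A+4R$.

Now apply (10) with $v=\bar x^{(k)}$. Since $\mathbf x^{(k)}-\bar x^{(k)}=(I-J)(\mathbf x^{(k)}-z^{(k)})$,

$$\|\nabla f(\bar x)\|_T\le G+D\le\tfrac85G+\tfrac65R\le4\sqrt A+8R.$$

The quantity $R$ has three terms, and $4^2+3\cdot8^2=208$. Cauchy–Schwarz therefore gives

$$\|\nabla f(\bar x)\|_T^2\le208\Big(A+\frac{L^2\tau\delta^2}{T+1}+\frac{L^2\eta^2\sigma^2}{n(1-\beta)}+L^2\eta^2(\sigma^2+\tau^2b^2)\Big).$$

By (6), the second term in parentheses is at most $L\delta^2/(\eta(T+1))$, and the third is at most $L\eta\sigma^2/(2n)$. This proves (7).

For $\gamma=\sqrt{n(1-\beta)^3/T}$ we have $\eta=\sqrt{n(1-\beta)/T}$. Substituting this in (7) and using $(T+1)/T\le2$ proves (8).

Finally, $n/T\le1/\sqrt{nT}$ once $T\ge n^3$, and $n\tau^2/T\le1/\sqrt{nT}$ once $T\ge n^3\tau^4$. The second requirement is absent when $b=0$. The threshold on $T$ imposed by (6) is $O(n\tau^2)$, hence $O(n^3)$. This gives both transient iteration complexities. ∎

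## Appendix C. Network Sizes That Are Not a Power of 2

This appendix is not needed for Theorem 1.

**Lemma 4.** *For every $n\ge2$,*

$$\|V_{k,s}\mathbf y\|\le2^{-\lfloor s/\tau\rfloor}\|\mathbf y-\bar y\|,\qquad\sum_{s=1}^k\|V_{k,s}\|_F^2\le3n.$$

**Proof.** Formula (9) holds for every $n$, and $n\le2^\tau<2n$. Every product of $\tau$ consecutive weight matrices therefore equals

$$Q=2^{-\tau}\sum_{j=0}^{2^\tau-1}S^j=2^{-\tau}\Big(nJ+\sum_{j=n}^{2^\tau-1}S^j\Big).$$

On matrices with zero column sums, $Q$ multiplies the norm by at most $1-n2^{-\tau}<\frac12$. Each $W^{(t)}$ preserves zero column sums and is nonexpansive. Since $V_{k,s}\mathbf y=P_{k,s}(\mathbf y-\bar y)$, the first bound follows.

For $1\le r\le\tau$, the entries of $P_{t,r}$ are at most $2^{1-r}$, because each residue modulo $n$ occurs at most twice in the set $B$ of (9). These entries are nonnegative and sum to $n$, so

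$$\|V_{t,r}\|_F^2\le\|P_{t,r}\|_F^2\le n2^{1-r}.$$

Write $s=q\tau+r$ with $q\ge0$ and $1\le r\le\tau$. Then $V_{k,s}=Q^qV_{k-q\tau,r}$, and the last factor has zero column sums. Thus $\|V_{k,s}\|_F^2\le4^{-q}\,n2^{1-r}$. The sum over $q$ and $r$ is at most $\frac43\cdot2n<3n$. ∎

**Proof of Corollary 1.** Use Lemma 4 in place of Lemma 1 in the three estimates that follow (15). Since $\sum_{s\ge0}2^{-\lfloor s/\tau\rfloor}=2\tau$, the three contributions are at most

$$\delta\sqrt{\frac{2\tau}{T+1}},\qquad \eta\Big(\frac G{1-\beta}+2\tau(b+D)\Big),\qquad \eta\sigma\sqrt{3+\frac1{n(1-\beta)}}.$$

Lemma 2 does not involve the graph. The computation in Appendix B.4 therefore applies with $2\tau$ in place of $\tau$ and $3L^2\eta^2\sigma^2$ in place of the term $L^2\eta^2\sigma^2$, which gives the stated bounds. ∎
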